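# An Inertial Relaxed CQ Algorithm that Breaks the $\varepsilon^{-2}$ Subgradient Barrier for $\ell_1$-Type Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Relaxed CQ algorithms see the constraints of a split feasibility problem only through function values and subgradients. For general Lipschitz constraints in high dimension, residual $\varepsilon$ then costs order $\varepsilon^{-2}$ evaluations. We show that this barrier fails for $\ell_1$-type constraints, a class containing analysis $\ell_1$ norms, total variation, overlapping group norms and the elastic net. We construct a randomized inertial relaxed CQ algorithm with no problem-dependent parameters. On every consistent problem of this class in Hilbert spaces, it reaches residual $\varepsilon$, with any fixed probability less than one, in $O(\varepsilon^{-1}\log\varepsilon^{-1})$ iterations and $O(\varepsilon^{-3/2}\log^{3/2}\varepsilon^{-1})$ evaluations. The bounds involve neither the dimension nor the number of nonsmooth terms. The iteration bound is optimal among span methods up to the logarithm. We apply the result to black-box convex minimization and to compressed sensing.

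**MSC:** 47J25; 90C25; 90C60
**Keywords:** relaxed CQ algorithm; inertial algorithm; split feasibility problem; oracle complexity; dither

## 1. Introduction

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces. The split feasibility problem (SFP) of Censor and Elfving [1] asks for
$$u\in C\quad\text{with}\quad Au\in Q. \tag{1.1}$$
Throughout, $C=\{c\le0\}$ and $Q=\{q\le0\}$, where $c:H_1\to\mathbb R$ and $q:H_2\to\mathbb R$ are continuous and convex. The solution set $\mathcal S$ is assumed nonempty. Accuracy is measured by the residual
$$r(u)=\max\{c(u),\,q(Au),\,0\}.$$

Byrne's CQ algorithm [2],
$$u_{n+1}=P_C\big(u_n-\lambda_nA^*(I-P_Q)Au_n\big), \tag{1.2}$$
needs the projections onto $C$ and $Q$. Yang [3] replaced these sets by half-spaces, each built from one function value and one subgradient. We call such an evaluation a *cut*. López et al. [4] gave a stepsize that does not involve $\|A\|$, and Wang and Yu [5] combined inertia with balls in place of half-spaces.

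Kitkuan and Muangchoo [6] follow the extrapolation
$$w_n=u_n+\theta_n(u_n-u_{n-1}) \tag{1.3}$$
by two self-adaptive steps and a relaxed projection. Their theorem asserts weak convergence when $\sum\theta_n\|u_n-u_{n-1}\|^2<\infty$. The evidence for speed is an experiment in which $C$ is an $\ell_1$ ball.

This leaves a basic question: can inertia accelerate a method that uses only cuts, on the nonsmooth sets for which it is intended? For smooth constraints acceleration is known [7, 8]. For general $L$-Lipschitz constraints it is impossible. In high dimension, order $(LR/\varepsilon)^2$ cuts are necessary, where $R$ is the initial distance to $\mathcal S$ [9].

The usual constraints in signal processing lie between these cases. They are sums of absolute values or of Euclidean norms, such as $\|Du\|_1-t$. Nesterov's smoothing [10] and primal–dual methods [11] handle such functions in $O(1/\varepsilon)$ iterations. However, they apply $D$ and $D^*$ separately, whereas a cut supplies only the value and the vector $D^*\operatorname{sign}(Du)$. Randomized smoothing [12, 13] uses only cuts and reduces the number of sequential iterations, but its worst-case bound on the total number of cuts remains of order $\varepsilon^{-2}$. Standard cutting-plane training methods do not improve on their general bound even for the hinge loss [14]. To our knowledge, no dimension-free bound with an exponent below $2$ was known for black-box minimization of $\|Du-b\|_1$.

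We obtain such a bound. Suppose that $c$ and $q\circ A$ are of $\ell_1$-type $(L,\beta)$ in the sense of Definition 2.1. For a sum of absolute values or Euclidean norms of affine maps, $L$ is the Lipschitz constant and $\beta=0$. Our algorithm takes $\lceil\sqrt n\rceil$ cuts of each constraint in iteration $n$. For each $n\ge2$, with any fixed probability less than one,
$$r(u_n)=O\left(\Big(\frac{LR}{n}+\frac{\beta R^2}{n^2}\Big)\log n\right). \tag{1.4}$$
The algorithm is given neither $L,\beta,R,\|A\|$ nor any representation of the constraints.

The proof rests on the following observation. Averaging over a segment smooths every term $|\langle a,u\rangle-y|$ for which $a$ is not nearly orthogonal to the segment. One segment can serve many terms at once, and $k$ equally spaced points on it resolve each smoothed sign with error $O(1/k)$, compared with $O(1/\sqrt k)$ for independent samples. The difficulty is to find a suitable segment without seeing the terms. We show that the sum of the past steps, taken with random signs, provides one.

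The accelerated projection scheme underlying our algorithm comes from Lan [7] and Deng, Lan and Lin [8]. Smoothing a sign function by a dither is a classical idea [15]. The new ingredients are the choice of the dither and its analysis in Lemma 3.4.

## 2. Preliminaries

Let $H$ be a real Hilbert space. For $f:H\to\mathbb R$ write
$$\Delta f(u;v)=f(u+v)+f(u-v)-2f(u).$$

**Definition 2.1.** Let $L,\beta\ge0$. A continuous convex function $f:H\to\mathbb R$ is of *$\ell_1$-type $(L,\beta)$* if there are a $\sigma$-finite measure $\nu$, a linear operator $T:H\to L^1(\nu)$ with $\|T\|\le L$, and $y\in L^1(\nu)$ such that
$$u\mapsto\|Tu-y\|_1+\frac\beta2\|u\|^2-f(u)$$
is convex.

The following examples and rules are immediate.

- The function $\|Du-b\|_1$ has type $(L,0)$, where $L$ is its Lipschitz constant.
- The same holds for a finite sum $\sum_i\|D_iu-b_i\|$ of Euclidean norms, since $\|x\|=\sqrt{\pi/2}\,\mathbb E|\langle\gamma,x\rangle|$ for a standard Gaussian vector $\gamma$. This covers isotropic total variation and overlapping group norms.
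- A convex function with $\beta$-Lipschitz gradient has type $(0,\beta)$.
- Types add under sums. This covers the elastic net and hinge losses.
- If $q$ has type $(L,\beta)$, then $q\circ A$ has type $(L\|A\|,\beta\|A\|^2)$.

For $k\ge1$, let $t_j=(2j-1-k)/k$, $1\le j\le k$, be the midpoints of $k$ equal subintervals of $[-1,1]$. For continuous convex $f$ put
$$F(u,v)=\frac12\int_{-1}^1f(u+tv)\,dt,\qquad F_k(u,v)=\frac1k\sum_{j=1}^kf(u+t_jv).$$
By Jensen's inequality, and because $a\mapsto F(u,av)$ is even and convex,
$$f(u)\le F_k(u,v)\le F(u,v)\le F(u,av)\qquad(a\ge1). \tag{2.1}$$

**Lemma 2.2.** [16] *If $K\subset H$ is closed and convex, $z\in H$ and $u\in K$, then*
$$\|P_Kz-u\|^2+\|P_Kz-z\|^2\le\|z-u\|^2.$$

Let $\sigma_1,\sigma_2,\dots$ be independent and uniform on $\{-1,1\}$. A sequence $\{v_i\}$ is *predictable* if $v_i$ is a function of $\sigma_1,\dots,\sigma_{i-1}$.

**Lemma 2.3.** [17] *If $\{v_i\}\subset H$ is predictable and always satisfies $\sum_i\|v_i\|^2\le B^2$, then for $s>0$*
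$$\mathbb P\Big(\sup_n\Big\|\sum_{i\le n}\sigma_iv_i\Big\|>sB\Big)\le2e^{-s^2/2}.$$

*Proof.* We recall the argument, assuming $B>0$. Convexity of $t\mapsto\cosh\sqrt t$ gives
$$\tfrac12\big(\cosh\|x+v\|+\cosh\|x-v\|\big)\le\cosh\|x\|\cosh\|v\|\le e^{\|v\|^2/2}\cosh\|x\|.$$
Thus $\cosh(\lambda\|\sum_{i\le n}\sigma_iv_i\|)\exp(-\frac{\lambda^2}{2}\sum_{i\le n}\|v_i\|^2)$ is a nonnegative supermartingale starting at $1$. Apply the maximal inequality with $\lambda=s/B$. ■

The last lemma is the little Grothendieck theorem, stated as a change of density.

**Lemma 2.4.** [18] *For every bounded linear $T:H\to L^1(\nu)$ there is $\omega\ge0$ with $\int\omega\,d\nu=1$ such that each $Tv$ vanishes almost everywhere on $\{\omega=0\}$ and*
$$\int_{\{\omega>0\}}\frac{|Tv|^2}{\omega}\,d\nu\le\frac\pi2\|T\|^2\|v\|^2 .$$

Indeed, by Maurey's criterion [18, Theorem 7.1.2], the conclusion is equivalent to
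$$\Big\|\Big(\sum_i|Tv_i|^2\Big)^{1/2}\Big\|_1\le\sqrt{\pi/2}\,\|T\|\Big(\sum_i\|v_i\|^2\Big)^{1/2}$$
for all finite families. This holds because the left side equals $\sqrt{\pi/2}\,\mathbb E\|T\sum_i\gamma_iv_i\|_1$, with independent standard Gaussians $\gamma_i$.

## 3. Main Results

---

**Algorithm 1: Dithered inertial relaxed CQ algorithm.**

**Initial:** Choose $u_0\in H_1$. Set $z_0=u_0$, $p_0=0$ and $n=1$.

**Step 1.** With $\alpha_n=2/(n+1)$, $k=\lceil\sqrt n\rceil$ and $t_j=(2j-1-k)/k$, form
$$w_n=(1-\alpha_n)u_{n-1}+\alpha_nz_{n-1},\qquad w_{n,j}=w_n+t_j\alpha_np_{n-1}\quad(1\le j\le k).$$

**Step 2.** Take any $\zeta_{n,j}\in\partial c(w_{n,j})$ and $\eta_{n,j}\in\partial q(Aw_{n,j})$, and define
$$C_n=\Big\{u:\sum_{j=1}^k\big[c(w_{n,j})+\langle\zeta_{n,j},u-w_{n,j}\rangle\big]\le0\Big\},$$
$$Q_n=\Big\{v:\sum_{j=1}^k\big[q(Aw_{n,j})+\langle\eta_{n,j},v-Aw_{n,j}\rangle\big]\le0\Big\}.$$

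**Step 3.** With $K_n=C_n\cap A^{-1}(Q_n)$, compute
$$z_n=P_{K_n}z_{n-1},\qquad u_n=(1-\alpha_n)u_{n-1}+\alpha_nz_n .$$

**Step 4.** Draw a new random sign $\sigma_n$ and put
$$p_n=p_{n-1}+\sigma_n(z_n-z_{n-1}).$$
Increase $n$ by one and return to Step 1.

---

The subgradients in Step 2 may depend arbitrarily on the signs already drawn. The set $K_n$ is defined by two linear inequalities, so its projection is explicit. The images of all the points under $A$ can be updated from $Az_n$, so each iteration needs one product with $A$ and one with $A^*$. Eliminating $z_n$ gives
$$w_{n+1}=u_n+\frac{n-1}{n+2}(u_n-u_{n-1}),$$
which is an extrapolation of the form (1.3).

We write
$$R=\operatorname{dist}(u_0,\mathcal S),\qquad d_n=z_n-z_{n-1},\qquad\Gamma_n=\frac{n(n+1)}2,\qquad\Lambda_n=\log(2n+1)>1.$$
The sequence $\{d_n\}$ is predictable, and $p_n=\sum_{i\le n}\sigma_id_i$. Also,
$$\Gamma_n\alpha_n=n,\qquad\Gamma_n(1-\alpha_n)=\Gamma_{n-1},\qquad n\alpha_n\le2,\qquad\sum_{i\le n}\alpha_i\le2\Lambda_n. \tag{3.1}$$

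**Lemma 3.1.** *For every $u^*\in\mathcal S$, the sequence $\|z_n-u^*\|$ is nonincreasing. Moreover, $\sum_n\|d_n\|^2\le R^2$.*

*Proof.* The subgradient inequality gives $\mathcal S\subset K_n$. By Lemma 2.2,
$$\|z_n-u^*\|^2+\|d_n\|^2\le\|z_{n-1}-u^*\|^2.$$
Sum this inequality with $u^*=P_{\mathcal S}u_0$. ■

In the next two lemmas, $f$ is either $c$ or $q\circ A$. Accordingly, $g_{n,j}\in\partial f(w_{n,j})$ is either $\zeta_{n,j}$ or $A^*\eta_{n,j}$. With $k=\lceil\sqrt n\rceil$ and $v_{n,j}=\alpha_n(1+\sigma_nt_j)d_n$, define $\Phi_0=f(u_0)$ and
$$\Phi_n=F(u_n,\alpha_np_n),\qquad E_n=\Phi_n-F_k(u_n,\alpha_np_n),\qquad h_n=\frac1k\sum_jt_jg_{n,j},$$
$$B_n=\frac1k\sum_j\big[f(w_{n,j}+v_{n,j})-f(w_{n,j})-\langle g_{n,j},v_{n,j}\rangle\big].$$
Thus $E_n$ is a quadrature error and $B_n$ is a linearization error.

**Lemma 3.2.** *For every $n\ge1$,*
$$\Gamma_nf(u_n)\le\sum_{i=1}^n\Big[2\|h_i\|\|p_{i-1}\|+i\sigma_i\langle h_i,d_i\rangle+\Gamma_iE_i+\Gamma_iB_i\Big]. \tag{3.2}$$

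*Proof.* Consider the affine function
$$m_n(u)=\frac1k\sum_j\big[f(w_{n,j})+\langle g_{n,j},u-w_n\rangle\big].$$
The subgradient inequality and (2.1) give
$$m_n(u_{n-1})\le F_k(u_{n-1},\alpha_np_{n-1})\le\Phi_{n-1}.$$
Since $z_n\in K_n$, we also have $m_n(z_n)\le\alpha_n\langle h_n,p_{n-1}\rangle$. Hence
$$m_n(u_n)\le(1-\alpha_n)\Phi_{n-1}+\alpha_n^2\langle h_n,p_{n-1}\rangle .$$

Next, $u_n=w_n+\alpha_nd_n$, so $u_n+t_j\alpha_np_n=w_{n,j}+v_{n,j}$. By the definitions of $E_n$ and $B_n$,
$$\Phi_n=m_n(u_n)+\alpha_n\sigma_n\langle h_n,d_n\rangle+E_n+B_n .$$
Combine the last two displays, multiply by $\Gamma_n$, and sum using (3.1). Finally, $\Gamma_0=0$ and $f(u_n)\le\Phi_n$. ■

Put $\chi(x,\delta)=\delta^2/\max\{|x|,|\delta|\}$, with $\chi(0,0)=0$. For $T:H_1\to L^1(\nu)$ define
$$e(p,d)=\int\chi(Tp,Td)\,d\nu .$$
This quantity controls the linearization error of a step $d$ after averaging along $p$.

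**Lemma 3.3.** *If $f$ is of $\ell_1$-type $(L,\beta)$ with operator $T$, then*
$$\|h_n\|\le L+2\beta\alpha_n\|p_{n-1}\|, \tag{3.3}$$
$$\Gamma_nE_n\le\tfrac12L\|p_n\|+\tfrac16\beta\alpha_n\|p_n\|^2, \tag{3.4}$$
$$\Gamma_nB_n\le4L\sqrt n\,\|d_n\|+4n\,e(p_{n-1},d_n)+8\beta\|d_n\|^2. \tag{3.5}$$

*Proof.* For real numbers, $|x+\delta|+|x-\delta|-2|x|=2(|\delta|-|x|)_+$. Hence, for $g\in\partial f(u)$, Definition 2.1 gives
$$f(u+v)-f(u)-\langle g,v\rangle\le\Delta f(u;v)\le2\int\big(|Tv|-|Tu-y|\big)_+d\nu+\beta\|v\|^2. \tag{3.6}$$
The right side is at most $2L\|v\|+\beta\|v\|^2$.

To prove (3.3), let $g'\in\partial f(u')$ and $\|v\|=\rho>\|u'-u\|$. Then
$$\langle g'-g,v\rangle\le f(u'+v)-f(u)-\langle g,u'+v-u\rangle\le4L\rho+4\beta\rho^2 .$$
Maximizing over $v$ and letting $\rho\downarrow\|u'-u\|$ yields $\|g'-g\|\le4L+4\beta\|u'-u\|$. Now (3.3) follows from
$$h_n=\frac1{2k}\sum_jt_j(g_{n,j}-g_{n,k+1-j}),$$
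together with $\frac1k\sum_j|t_j|\le\frac12$ and $\|w_{n,j}-w_{n,k+1-j}\|\le2\alpha_n\|p_{n-1}\|$.

To prove (3.4), start from
$$F(u,v)-F_k(u,v)=\frac12\int_0^{1/k}\sum_j\Delta f(u+t_jv;\rho v)\,d\rho .$$
For $\rho\le1/k$ and real $a,x$, at most one index $j$ satisfies $|a+t_jx|<\rho|x|$. By (3.6), the sum in the integrand is therefore at most $2\rho L\|v\|+k\beta\rho^2\|v\|^2$. Thus
$$F(u,v)-F_k(u,v)\le\frac{L\|v\|}{2k^2}+\frac{\beta\|v\|^2}{6k^2}.$$
Take $v=\alpha_np_n$ and use $k^2\ge n$.

To prove (3.5), we first show that for real $a,x,\delta$,
$$\frac1k\sum_j\big(2|\delta|-|a+t_jx|\big)_+\le\frac{2|\delta|}k+2\chi(x,\delta). \tag{3.7}$$
If $|x|\le|\delta|$, the left side is at most $2|\delta|=2\chi(x,\delta)$. Otherwise, note that the sum of a nonnegative unimodal function over equally spaced points is at most its maximum plus its integral divided by the spacing. Here these three quantities are $2|\delta|$, $4\delta^2$ and $2|x|/k$. This gives (3.7).

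Now apply (3.6) to each term of $B_n$, using $0\le1+\sigma_nt_j\le2$. Then apply (3.7) pointwise with $a=Tw_n-y$, $x=\alpha_nTp_{n-1}$ and $\delta=\alpha_nTd_n$. We obtain
$$B_n\le4\alpha_n\Big(\frac{L\|d_n\|}k+e(p_{n-1},d_n)\Big)+4\beta\alpha_n^2\|d_n\|^2 .$$
Multiplication by $\Gamma_n$ gives (3.5). ■

The trivial estimate $e(p,d)\le L\|d\|$ bounds $\sum_{i\le n}e(p_{i-1},d_i)$ by $LR\sqrt n$, which leads only to the usual rate $n^{-1/2}$. The next lemma replaces $\sqrt n$ by a logarithm, even though the steps depend on the dither.

**Lemma 3.4.** *Let $\|T\|\le L$, $n\ge1$ and $s\ge1$. Outside an event of probability at most $2e^{-s^2/2}$, the inequality $\|p_n\|\le sR$ implies*
$$\sum_{i=1}^ne(p_{i-1},d_i)\le15\,sLR\,\Lambda_n .$$

*Proof.* We may assume $LR>0$. Take $\omega$ from Lemma 2.4, and replace $\nu$ by $\omega\nu$ and $Tv$ by $Tv/\omega$. By homogeneity, this changes neither $e$ nor $\|Tv\|_1$. Hence we may assume that $\nu$ is a probability measure and
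$$\|Tv\|_1\le L\|v\|,\qquad\|Tv\|_2\le\sqrt{\pi/2}\,L\|v\| .$$

Put $a=\sqrt{\pi/2}\,LR$. Let $\psi$ be the even convex function with $\psi(0)=0$ and
$$\psi'(x)=\log\Big(1+\frac na\min\{x,2a\}\Big)\qquad(x\ge0).$$
Then $|\psi'|\le\Lambda_n$, and $\psi''(x)=(|x|+a/n)^{-1}$ for $|x|<2a$. We claim that
$$\chi(x,\delta)\le\frac an+\frac{\delta^2}a+3\,\Delta\psi(x;\delta)\qquad(x,\delta\in\mathbb R). \tag{3.8}$$
All three terms on the right are nonnegative. The first suffices if $|\delta|\le a/n$, and the second suffices if $\max\{|x|,|\delta|\}\ge a$. In the remaining case,
$$\psi''\ge\frac1{|x|+|\delta|+a/n}\ge\frac1{3\max\{|x|,|\delta|\}}\quad\text{on }[x-|\delta|,x+|\delta|],$$
so $\Delta\psi(x;\delta)\ge\chi(x,\delta)/3$. This proves (3.8).

Let $\Psi(p)=\int\psi(Tp)\,d\nu$. This function is $L\Lambda_n$-Lipschitz and vanishes at $0$. By Lemma 3.1, $\sum_i\|Td_i\|_2^2\le a^2$. Integrating (3.8) and summing therefore gives
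$$\sum_{i=1}^ne(p_{i-1},d_i)\le2a+3\sum_{i=1}^n\Delta\Psi(p_{i-1};d_i). \tag{3.9}$$

Since $p_i=p_{i-1}+\sigma_id_i$, we have the identity
$$\Psi(p_i)-\Psi(p_{i-1})=\tfrac12\Delta\Psi(p_{i-1};d_i)+\sigma_i\mu_i,$$
where $\mu_i=\frac12[\Psi(p_{i-1}+d_i)-\Psi(p_{i-1}-d_i)]$. The sequence $\{\mu_i\}$ is predictable, and $\sum_i\mu_i^2\le(LR\Lambda_n)^2$. By Lemma 2.3, $|\sum_{i\le n}\sigma_i\mu_i|\le sLR\Lambda_n$ outside an event of probability at most $2e^{-s^2/2}$. If also $\|p_n\|\le sR$, then
$$\sum_{i=1}^n\Delta\Psi(p_{i-1};d_i)=2\Psi(p_n)-2\sum_{i=1}^n\sigma_i\mu_i\le4sLR\Lambda_n .$$
Insert this into (3.9) and use $2a\le3LR$. ■

**Theorem 3.5.** *Suppose that $\mathcal S\ne\emptyset$ and that $c$ and $q\circ A$ are of $\ell_1$-type $(L,\beta)$. For every $n\ge1$ and $s\ge1$, with probability at least $1-10e^{-s^2/2}$, Algorithm 1 satisfies*
$$r(u_n)\le\Big(\frac{135\,sLR}{n}+\frac{42\,s^2\beta R^2}{n^2}\Big)\log(2n+1). \tag{3.10}$$
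*The first $n$ iterations use at most $2n^{3/2}$ cuts of each constraint.*

*Proof.* By Lemmas 2.3 and 3.1, the event $\mathcal G=\{\sup_i\|p_i\|\le sR\}$ has probability at least $1-2e^{-s^2/2}$. Fix $f\in\{c,q\circ A\}$. We bound the four sums in (3.2) on $\mathcal G$.

By (3.1), (3.3) and (3.4),
$$\sum_{i\le n}2\|h_i\|\|p_{i-1}\|\le2nsLR+8s^2\beta R^2\Lambda_n,\qquad\sum_{i\le n}\Gamma_iE_i\le\tfrac12nsLR+\tfrac13s^2\beta R^2\Lambda_n .$$

The numbers $i\langle h_i,d_i\rangle\mathbf 1_{\{\|p_{i-1}\|\le sR\}}$, $i\le n$, are predictable. By (3.3), their squares sum to at most $(nL+4\beta sR)^2R^2$. Lemma 2.3 shows that on $\mathcal G$, outside an event of probability at most $2e^{-s^2/2}$,
$$\sum_{i\le n}i\sigma_i\langle h_i,d_i\rangle\le nsLR+4s^2\beta R^2 .$$

The Cauchy–Schwarz inequality gives $\sum_{i\le n}\sqrt i\,\|d_i\|\le nR$. By (3.5) and Lemma 3.4, outside one more event of probability at most $2e^{-s^2/2}$,
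$$\sum_{i\le n}\Gamma_iB_i\le4nLR+60\,nsLR\Lambda_n+8\beta R^2 .$$

Adding the four estimates yields
$$\Gamma_nf(u_n)\le\big(67.5\,nsLR+21s^2\beta R^2\big)\Lambda_n .$$
Divide by $\Gamma_n\ge n^2/2$. For the two choices of $f$ we have excluded five events in all, which proves (3.10). The number of cuts is $\sum_{i\le n}\lceil\sqrt i\rceil\le2n^{3/2}$. ■

The same algorithm converges without the structural assumption, and without any summability condition on the inertial terms.

**Theorem 3.6.** *Suppose that $\mathcal S\neq\emptyset$ and that $\partial c$ and $\partial q$ are bounded on bounded sets. Then, almost surely, $r(u_n)=O(n^{-1/2})$ and $\{u_n\}$ converges weakly to a point of $\mathcal S$.*

*Proof.* By Lemma 2.3, $\rho=\sup_n\|p_n\|$ is finite almost surely. Fix such an outcome. The sequence $\{z_n\}$ is bounded, and
$$u_n=\Gamma_n^{-1}\sum_{i\le n}iz_i. \tag{3.11}$$
Hence all points occurring in Lemma 3.2 lie in one ball. Let $G$ bound the subgradients of $f\in\{c,q\circ A\}$ on that ball. Then
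$$\|h_i\|\le G,\qquad B_i\le4G\alpha_i\|d_i\|,\qquad E_i\le G\alpha_i\rho/\sqrt i .$$
By (3.2),
$$\Gamma_nf(u_n)\le G\sum_{i\le n}\big(2\rho+\rho\sqrt i+5i\|d_i\|\big)\le G(3\rho+5R)n^{3/2}.$$
This proves the rate. By weak lower semicontinuity, every weak cluster point of $\{u_n\}$ belongs to $\mathcal S$.

Let $u$ and $u'$ be two such points. By Lemma 3.1, $\|z_n-u\|^2-\|z_n-u'\|^2$ converges, and hence so does $\langle z_n,u-u'\rangle$. By (3.11), $\langle u_n,u-u'\rangle$ converges as well. Its limit equals both $\langle u,u-u'\rangle$ and $\langle u',u-u'\rangle$, so $u=u'$. ■

Since the residual is observable, the algorithm can be restarted whenever the residual halves. The next result bounds the cost of one such stage.

**Corollary 3.7.** *Under the assumptions of Theorem 3.5, let $r_0=r(u_0)>0$ and*
$$\kappa=2+\frac{LR}{r_0}+R\sqrt{\frac\beta{r_0}} .$$
*Let $\tau$ be the first $n$ with $r(u_n)\le r_0/2$. Then $\mathbb E\tau=O(\kappa\log\kappa)$, and the expected number of cuts up to time $\tau$ is $O((\kappa\log\kappa)^{3/2})$. The implied constants are absolute.*

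*Proof.* With $s_n=n/(400\kappa\Lambda_n)$, the right side of (3.10) is at most $r_0/2$. Thus $\mathbb P(\tau>n)\le10e^{-s_n^2/2}$, the bound being trivial if $s_n<1$.

Let $n_0=\lceil\kappa\log\kappa\rceil$. Since $\Lambda_{in_0}=O(\sqrt i\log\kappa)$, there is an absolute constant $a>0$ such that $\mathbb P(\tau>in_0)\le10e^{-ai}$ for all $i\ge1$. Consequently, $\mathbb E\tau=O(n_0)$ and $\mathbb E\tau^{3/2}=O(n_0^{3/2})$. ■

Theorem 3.5 also applies to minimization when the optimal value is unknown.

**Corollary 3.8.** *Let $X\subset H_1$ be a known nonempty closed convex set of diameter at most $R$. Let $f$ be of $\ell_1$-type $(L,0)$, with $L$ known, and accessible only through cuts at points of $H_1$. Suppose that $\kappa=LR/\varepsilon\ge2$. Then a point $u\in X$ with $f(u)\le\min_Xf+\varepsilon$ can be found, with probability at least $9/10$, using*
$$O\big((\kappa\log\kappa)^{3/2}\big)\ \text{cuts in}\ O(\kappa\log\kappa)\ \text{sequential rounds}.$$

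*Proof.* The proof of Theorem 3.5 remains valid for any predictable closed convex sets $K_n\subset C_n\cap A^{-1}(Q_n)$ that all contain a fixed point within distance $R$ of $u_0$. We use it with $q\equiv-1$, $u_0\in X$ and $K_n=X\cap C_n$. Then $u_n\in X$.

Let $f^*=\min_Xf$. Linearize $f$ at any point of $X$. Let $u$ minimize this linearization over $X$, with minimum value $a$. Then $a\le f^*$, and $f(u)-a\le2LR$ by (3.6).

Put $\gamma_i=2LR(3/4)^i$, and let $J$ be the first index with $\gamma_J\le\varepsilon$. Stage $i<J$ starts with $f(u)-a\le\gamma_i$. Set $c=f-a-\gamma_i/2$ and $s_i^2=2(J-i+5)$. Let $n_i$ be the least $n$ for which the right side of (3.10), with $s=s_i$, is at most $\gamma_i/4$. Run $n_i$ iterations, aborting if some $K_n$ is empty. If the run ends with $c(u_{n_i})\le\gamma_i/4$, replace $u$ by $u_{n_i}$. Otherwise replace $a$ by $a+\gamma_i/2$. In both cases the new gap is at most $\gamma_{i+1}$.

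A stage can destroy the inequality $a\le f^*$ only if its level $a+\gamma_i/2$ exceeds $f^*$. In that case every $K_n$ contains a fixed minimizer, so the run fails with conditional probability at most $10e^{-s_i^2/2}$. These probabilities sum to less than $1/10$.

Finally, $n_i=O(\kappa_i\log\kappa_i)$, where
$$2\le\kappa_i=\frac{4s_iLR}{\gamma_i}=O\big(\kappa\sqrt{J-i}\,(3/4)^{J-i}\big).$$
Summing $n_i$ and $n_i^{3/2}$ over the stages gives the result. ■

**Remark 3.9.** If $c$ is $\alpha$-strongly convex, one may add $\frac\alpha2\|u-w_{n,j}\|^2$ to each term defining $C_n$. This gives a ball lying between $C$ and the original half-space, as in [5, 6]. Theorems 3.5 and 3.6 hold for this variant with the same proofs.

We close this section with lower bounds, taking $q\equiv-1$ and $u_0=0$. A *span method* may take any number of cuts in each round, at points in the span of the subgradients obtained in earlier rounds. Its output $u_n$ lies in the span of those obtained in the first $n$ rounds. It may be randomized. Algorithm 1 is a span method. The two examples below are standard constructions; compare [9, 19].

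**Proposition 3.10.** *Let $n\ge1$ and $L,R>0$. In each of the following cases there are a function $c$ on $\mathbb R^{n+1}$ with $\operatorname{dist}(0,\mathcal S)=R$ and a choice of subgradients such that every span method satisfies the stated bound.*

(i) *The function $c$ is of $\ell_1$-type $(L,0)$, and $r(u_n)\ge LR/(2n+2)$.*

(ii) *The function $c$ is convex and $L$-Lipschitz, and $r(u_n)\ge LR/\sqrt{n+1}$.*

*Proof.* Put $N=n+1$ and $a=R/\sqrt N$. For (i), take
$$c(x)=\frac L{2\sqrt N}\Big(|x_1-a|+\sum_{i<N}|x_{i+1}-x_i|\Big)$$
and use $\operatorname{sign}0=0$. The type is $(L,0)$ because $\|v\|_1\le\sqrt N\|v\|$. For (ii), take $c(x)=L\max_i(a-x_i)$ and use the smallest maximizing index.

In both cases the nearest solution is $(a,\dots,a)$. At a point supported on the first $i$ coordinates, the chosen subgradient is supported on the first $i+1$. Hence the last coordinate of $u_n$ is zero. This gives $c(u_n)\ge La/(2\sqrt N)$ in (i) and $c(u_n)\ge La$ in (ii). ■

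## 4. Application

We consider the recovery of $u^*\in\mathbb R^N$ from
$$b=Au^*+\varphi,\qquad A\in\mathbb R^{M\times N},\quad\|\varphi\|\le\delta. \tag{4.1}$$
Let $D\in\mathbb R^{P\times N}$ satisfy $\|D\|\le1$, and suppose that $Du^*$ has at most $m$ nonzero entries, where $1\le m\le P$. The sparsity model of [6] is the case $D=I$. We assume that $\delta$ and $t=\|Du^*\|_1$ are known, and set
$$c(u)=\frac{\|Du\|_1-t}{\sqrt m},\qquad q(v)=\|v-b\|-\delta. \tag{4.2}$$
Then $u^*\in\mathcal S$. We use a recovery condition of a standard kind:
$$\|A\|\le3\sqrt{P/m},\qquad\|v\|\le2\|Av\|+\frac{\|Dv\|_1}{4\sqrt m}\quad(v\in\mathbb R^N). \tag{4.3}$$

For example, suppose that $D^*D=I$, that $A$ has independent $\mathcal N(0,1/M)$ entries, and that $M\ge1000\,m\log(2P)$. The set $V$ of unit vectors with $\|Dv\|_1\le4\sqrt m$ has Gaussian width $w\le4\sqrt{2m\log(2P)}$, since $\langle\gamma,v\rangle\le\|D\gamma\|_\infty\|Dv\|_1$. Gordon's theorem [20] gives
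$$\inf_{v\in V}\|Av\|\ge\frac{\sqrt{M-1}-w-s}{\sqrt M}$$
with probability at least $1-e^{-s^2/2}$. For $s=\sqrt M/4$, the right side exceeds $1/2$. Also, $\|A\|\le2+\sqrt{N/M}$ with probability at least $1-e^{-M/2}$. Thus (4.3) holds with probability at least $1-2e^{-M/32}$.

**Theorem 4.1.** *In the setting (4.1)–(4.2), assume (4.3). Let $0<\varepsilon<r(u_0)$ and $\varepsilon\ge\delta$. Restart Algorithm 1 from its current iterate whenever the residual has halved, and stop when it is at most $\varepsilon$. The output satisfies $\|u-u^*\|\le13\varepsilon$. There are at most $\lceil\log_2(r(u_0)/\varepsilon)\rceil$ stages, and each uses in expectation*
$$O\Big(\sqrt{\tfrac Pm}\,\log\tfrac{2P}m\Big)\ \text{iterations}\quad\text{and}\quad O\Big(\big(\tfrac Pm\big)^{3/4}\log^{3/2}\tfrac{2P}m\Big)\ \text{cuts}.$$

*Proof.* Let $v=u-u^*$, and let $I$ be the support of $Du^*$. Then
$$\sqrt m\,r(u)\ge\|Du\|_1-\|Du^*\|_1\ge\|Dv\|_1-2\|(Dv)_I\|_1\ge\|Dv\|_1-2\sqrt m\,\|v\| .$$
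Moreover, $\|Av\|\le r(u)+2\delta$. Substituting both estimates into (4.3) gives
$$\|u-u^*\|\le\tfrac92\,r(u)+8\delta .$$
This proves the error bound at termination. It also gives $\operatorname{dist}(u,\mathcal S)\le13r(u)$ at the start of each stage. Both $c$ and $q\circ A$ have type $(3\sqrt{P/m},0)$, so Corollary 3.7 applies to each stage with $\kappa\le2+39\sqrt{P/m}$. ■

Under the same error bound, the classical analysis of Polyak's subgradient projection method [21] gives $O(P/m)$ iterations and cuts per halving. Theorem 4.1 improves both counts, and it allows $D$ to be a redundant frame.

**Remark 4.2.** If $D$ is orthogonal, the terms decouple and cuts can do much more. Soft thresholding satisfies $S_\lambda(x)=S_{\lambda/2}(x-\lambda s/2)$ for every $s\in\partial|\cdot|(x)$. Hence the successive-approximation steps
$$y_i=y_{i-1}-2^{-i}\lambda g_i,\qquad g_i\in\partial\|D\cdot\|_1(y_{i-1}),$$
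satisfy $\|Dy_i-S_\lambda(Dy_0)\|_\infty\le2^{-i}\lambda$. Logarithmically many cuts therefore reproduce the proximal map to any prescribed accuracy. Proposition 3.10(i) shows that span methods have no such shortcut once the terms are coupled.

## 5. Conclusions

For consistent split feasibility problems with $\ell_1$-type constraints, inertia combined with a randomly signed sum of past steps gives the relaxed CQ method the residual rate $O(\log n/n)$ with high probability. The method uses only function values and subgradients of the constraints, and the rate is optimal among span methods up to the logarithm. The total number of cuts is of order $\varepsilon^{-3/2}$ up to logarithms, so the classical $\varepsilon^{-2}$ lower bound does not extend to this class. Our lower bound on the total number of cuts is only of order $\varepsilon^{-1}$, and we leave the exact exponent open.
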